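# Tight Worst-Case Bounds for Programs That Recurse on One Size at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact order of the worst-case running time for a class of non-deterministic recursive programs. Each group of mutually recursive procedures recurses on one natural-number size, which is read as an upper bound. Arbitrary Presburger formulas constrain the sizes of the subproblems, which need not shrink by a constant factor. Other parameters pass through the recursion unchanged, and non-recursive calls may have polynomial arguments.

First, we show that termination is decidable for these programs. The running time of a terminating program is $2^{\Omega(n)}$, or $n^{\Theta(\log n)}$, or, for large arguments, within constant factors of a finite sum of terms $\prod_i x_i^{r_i}\log^{k_i}x_i$. Second, we decide which case holds and give a formula for the exponents. The $r_i$ can be computed to any precision. The $k_i$ can be computed under Schanuel's conjecture, and unconditionally for one-parameter linear programs of rational degree. Third, we show that the $k_i$ need not be integers: a program with two linear rules runs in time $\Theta(n^r\log^{1-r}n)$, where $r=\log_32$.

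## 1 Introduction

A worst-case bound is most informative when it is known to be tight. For recursive programs, tight bounds involve logarithms and irrational exponents, as Merge-Sort and Strassen's algorithm show. Three lines of work approach such bounds.

1. *Measure functions.* Chatterjee, Fu and Goharshady [5] synthesize ranking functions for recursive programs from templates with logarithms and fractional powers. They obtain $O(n\log n)$ for Merge-Sort and $O(n^{2.9})$ for Strassen's algorithm. Their method and later analyses of recursion [4,15] are sound, but do not guarantee tightness.
2. *Master theorems.* These give exact orders for one recurrence with fixed splitting ratios [1,8], and for particular recurrences with adversarial splitting [2,14].
3. *Complete analyses.* Tight polynomial bounds are computable for size-change systems [6], vector addition systems [21] and bounded-loop programs [3]. These models have no branching recursion, and the bounds contain no logarithms.

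This leaves two questions about non-deterministic recursion. Which orders of growth occur, and hence which templates are needed? Can the exact order be computed? We answer both for *size-driven* programs, in which each recursion acts on a single size that is read as an upper bound.

*Our Contributions.*

1. We classify the running times of all terminating size-driven programs (Theorem 1). Every polynomially bounded one has a tight multivariate bound built from powers and logarithms. Orders such as $n\log\log n$ or $n2^{\sqrt{\log n}}$ never occur.
2. We give a formula for the exponents, with an explicit measure function and a matching scheduler (Theorem 3). It yields an algorithm, part of which depends on Schanuel's conjecture (Theorem 2).
3. We show that the power of the logarithm can be irrational, and describe its possible values for one-parameter linear programs (Corollary 1). In the critical case of the classical master theorem this power increases by $1$. With adversarial splitting and a critical exponent $r<1$, it can also increase by $1-r$ or by $1-r/2$.

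*Applicability.* The class allows mutual recursion, nested counting loops, floors, and splits as unbalanced as those of Quick-Sort. It contains the size recurrences of all four benchmarks of [5]. It excludes return values and recursions that change two independent sizes at once. We do not compute leading constants, and we make no claim about the efficiency of the algorithm.

*Key Novelty.* At the critical exponent $r$, the quantity $\text{size}^r$ behaves like a mass that no step can increase. A scheduler may give up some mass in order to make a non-recursive call expensive. We show that the rate of this exchange determines the power of the logarithm, and that linear constraints allow only three rates.

## 2 Size-Driven Recursive Programs

We write $\bar x=x+3$ and set $0^0=1$. The notation $u\lesssim v$ means that $u$ is at most a constant times $v$, and $u\asymp v$ means that this holds in both directions. A *term* is a product $\prod_i\bar x_i^{\,d_i}\ln^{e_i}\bar x_i$ with real $d_i,e_i\ge0$. For a polytope $F$, we write $b_F$ for the average of its vertices.

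**Syntax.** A *size-driven program* is a finite set of procedures, partitioned into linearly ordered *blocks*. A procedure $f(n;\mathbf z)$ has one *active* parameter $n$ and a list $\mathbf z$ of *passive* parameters, all ranging over $\mathbb N_0$. It has finitely many *rules*, each consisting of:

- a *guard* $\varphi(n,n_1,\dots,n_m)$, which is a Presburger formula with finitely many solutions for each $n$ (we call $n_1,\dots,n_m$ the *pieces*);
- *internal calls* $g_i(n_i;\mathbf z)$ to procedures of the same block, at most one for each piece;
- *external calls* to earlier blocks, whose arguments are polynomials in the pieces and $\mathbf z$ with coefficients in $\mathbb N_0$.

Every procedure also has the rule *return*, with guard true and no calls. A guard may equate pieces with each other or with linear expressions, including $n$ itself. A program is *unary* if it has no passive parameters and all its external arguments are pieces. These are the one-parameter linear programs mentioned above.

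**Semantics.** At a call $f(n;\mathbf z)$, a demonic scheduler chooses a rule, a number $n'\le n$, and pieces satisfying $\varphi(n',n_1,\dots,n_m)$. All calls of the rule are then executed. Thus every step available at $n$ is also available at any larger argument.

The *termination time* $T_f(n;\mathbf z)$ is the supremum of the number of nodes in the resulting call tree. It is non-decreasing in every argument. The program is *terminating* if all these values are finite.

**Example 1.** Our running example has three blocks, with guards in brackets:
$$
\begin{aligned}
\mathsf s(n)&\to \mathsf s(a),\ \mathsf s(a) &&[a\ge1,\ 3a\le n]\\
\mathsf f(n)&\to \mathsf f(a),\ \mathsf f(a),\ \mathsf s(b) &&[a\ge1,\ 3a+b\le n]\\
\mathsf g(n)&\to \mathsf g(a),\ \mathsf g(a+b),\ \mathsf s(b) &&[a\ge1,\ 6a+3b\le 2n].
\end{aligned}
$$

## 3 Measure Functions and Their Growth

Following [5], a *measure function* assigns to each call a value in $[1,\infty]$. Whenever a guard holds with $n'=n$, the value of the caller must exceed the sum of the values of the callees by at least $1$.

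By induction on call trees, $T$ is the least measure function that is non-decreasing in the active parameter. So even if the scheduler is forbidden to decrease $n$, the results below describe the best bound provable by a monotone measure function of any shape.

**Definition 1 (Growth Types).** A non-decreasing function $G:\mathbb N_0^q\to[1,\infty)$ is *regular* if it has one of the following types.

- **(P)** There is a finite sum of terms $S$ such that $G\lesssim S$ everywhere, and $G\gtrsim S$ when all arguments are large enough.
- **(Q)** $G(n,\dots,n)=n^{\Theta(\log n)}$.
- **(E)** $2^{\Omega(n)}\le G(n,\dots,n)\le 2^{n^{O(1)}}$.

**Theorem 1 (Classification).** In a terminating size-driven program, every $T_f$ is regular.

**Theorem 2 (Computability).** Termination of size-driven programs is decidable. For terminating programs, so is the type of $T_f$. For type (P), the following hold.

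1. One can compute the sum $S$, with each exponent given by a defining formula over the real exponential field.
2. The powers of the variables can be computed to any precision.
3. Under Schanuel's conjecture, all exponents can be computed to any precision and compared exactly.
4. For unary programs and rational $a,b$, it is decidable, without any conjecture, whether $T_f=O(n^a\ln^bn)$ and whether $T_f=\Theta(n^a\ln^bn)$.

**Corollary 1.** In a terminating unary program, every polynomially bounded $T_f$ is $\Theta(n^R\ln^Kn)$, where
$$
K\in\mathbb N_0+(1-t)\,\mathbb N_0+(1-t/2)\,\mathbb N_0,\qquad t=R-\lfloor R\rfloor .
$$
In particular, $K$ is an integer whenever $R$ is. For $R=\log_32$, every $K$ in this set occurs.

*Remark 1.* Decidability needs both main restrictions of the model. If the scheduler cannot decrease $n$, one procedure can iterate a generalized Collatz map, and termination is undecidable [7]. If the active parameter is a vector, the model contains lossy counter machines, whose termination from all configurations is undecidable [18].

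## 4 The Analysis Algorithm

**Overview.** The algorithm has five steps, whose proofs are in the appendices.

1. Check termination and reduce the problem to one strongly connected component.
2. Replace each guard by a polytope of size ratios.
3. Detect super-polynomial growth.
4. Find the critical exponent and the price of each piece.
5. Read off the bound.

### 4.1 Step 1: Reduction to Components

**Lemma 1.** Termination is decidable.

From now on the program is terminating. Every Presburger set is effectively a finite union of *linear sets* $\mathbf a+\mathbb N_0\mathbf p_1+\dots+\mathbb N_0\mathbf p_s$ with non-zero periods $\mathbf p_j\in\mathbb N_0^{m+1}$ [11]. We split the rules accordingly. Coordinate $0$ belongs to $n$, and $p_{j0}>0$ because each $n$ has finitely many solutions. A piece on which all periods vanish is constant, and we substitute its value. Every remaining piece is unbounded.

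The internal calls on unbounded pieces form a graph on the procedures. A *component* $C$ is a strongly connected component of this graph. For a rule $\rho$ of $C$, let $I=I_\rho$ be the set of pieces passed to procedures of $C$. The *toll* $\tau_\rho(n_1,\dots,n_m,\mathbf z)$ is $1$ plus the termination times of all other calls of $\rho$. Then $T_f$ is the largest sum of tolls over a call tree within $C$.

**Lemma 2.** Suppose that every component with regular tolls has regular termination times. Then Theorem 1 holds. The reduction is effective.

We fix a component $C$ with regular tolls.

### 4.2 Step 2: Ratio Polytopes

The edge $f\to g_i$ given by a piece $i\in I$ has *slope* $s=\max_jp_{ji}/p_{j0}$. The scheduler can achieve $n_i\ge sn-O(1)$ for large $n$, so termination forces the product of slopes along each cycle to be at most $1$. An edge, and its piece, is *slow* if it lies on a cycle of product $1$.

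Let $w(f,v)$ be the largest product of slopes along a path from $f$ to $v$, and put $\pi_f=|C|\sum_{v\in C}w(f,v)$. Then $\pi_f\ge|C|$, and $s\pi_g\le\pi_f$ on every edge $f\to g$. Equality holds on slow edges, as one sees by multiplying around the cycle. On other edges the inequality is strict, because of the summand $v=f$.

The *size* of a call $f(n)$ is $\pi_fn$. For a rule $\rho$ of $f$, let $P_\rho\subseteq\mathbb R_{\ge0}^m$ be the downward closure of the convex hull of $0$ and the points
$$
v_j=\Big(\frac{\pi_i\,p_{ji}}{\pi_f\,p_{j0}}\Big)_{1\le i\le m}.
$$
Here $\pi_i=\pi_{g_i}$ for $i\in I$. For $i\notin I$, we choose a rational $\pi_i>0$ that keeps coordinate $i$ at most $1/2$. Thus $P_\rho$ is a full-dimensional polytope in $[0,1]^m$, and exactly the slow coordinates reach $1$. A *move* is a pair $(\rho,\alpha)$ with $\alpha\in P_\rho$.

**Lemma 3 (Rounding).**

(a) For every $c$ there is a $B$ such that, at a call of size $x\ge B$, each move $(\rho,\alpha)$ of that procedure can be played with $n_i\ge c$ and $\pi_in_i\ge\alpha_ix-B$ for all $i$.

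(b) There are *adjusted sizes* $y_f(n)=\pi_fn+O(1)$, all non-negative, with the following property. Whenever a rule $\rho$ is applied at adjusted size $y\ge1$, some $\alpha\in P_\rho$ satisfies
$$
y_{g_i}(n_i)=\alpha_iy\le y-1\quad(i\in I),\qquad \bar n_i\lesssim1+\alpha_iy\quad(1\le i\le m).
$$

### 4.3 Step 3: Super-polynomial Growth

The component is *thin* if, in every move, $\alpha_j=1$ implies $\alpha_i=0$ for all $i\in I\setminus\{j\}$. Quick-Sort is thin. The recurrence $T(n)=T(n-1)+T(n/2)$, of the kind studied by Mahler [17], is not.

**Lemma 4.** If some move has two coordinates equal to $1$, or some toll has type (E), then all $T_f$ with $f\in C$ have type (E). Otherwise, if $C$ is not thin or some toll has type (Q), they have type (Q).

The conditions on moves can be tested by linear programming. From now on, $C$ is thin and all tolls have type (P).

### 4.4 Step 4: The Critical Exponent and Prices

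For $s\ge0$, let $\mathcal H_s$ be the convex set of vectors $h\in\mathbb R_{>0}^C$ such that
$$
\sum_{i\in I_\rho}h_{g_i}\alpha_i^s\le h_f\qquad\text{for every move }(\rho,\alpha)\text{ of every }f\in C. \tag{1}
$$
These sets grow with $s$. A rule is *peeling* if it has a slow piece and $|I|\ge2$.

**Lemma 5.** There is a least $r\ge0$ with $\mathcal H_r\neq\emptyset$, called the *critical exponent*. Every $h\in\mathcal H_r$ is constant along slow edges. If some rule is peeling, then $r\ge1$. If $r=0$, then $|I|\le1$ for all rules.

Fix $h$ in the relative interior of $\mathcal H_r$. The *loss* of a move of $f$ is
$$
L_\rho(\alpha)=h_f-\sum_{i\in I}h_{g_i}\alpha_i^r\ \ge0 .
$$
A move is *tight* if its loss is $0$. The loss is linear in $h$ and non-negative on $\mathcal H_r$, so a tight move has loss $0$ for every vector of $\mathcal H_r$.

Each rule has a finite set $\Omega_\rho\subseteq\{0,\frac12,1\}^m$ of *price vectors*. Informally, a loss of $\lambda$ buys a ratio of $\lambda^{\omega_i}$ for piece $i$.

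- *Case $r=0$.* Put $\Omega_\rho=\{0\}$ if $I\ne\emptyset$, and $\Omega_\rho=\emptyset$ otherwise.
- *Case $r\ge1$.* Each non-empty face $F$ of $P_\rho$ on which $L_\rho$ vanishes gives one vector. It has $\omega_i=1$ if $\alpha_i$ vanishes on $F$, and $\omega_i=0$ otherwise.
- *Case $0<r<1$.* If $L_\rho$ has no zero, put $\Omega_\rho=\emptyset$. Otherwise take a zero $\alpha^*$. Appendix C shows that $L_\rho$ is differentiable there. Put
$$
Z=\{\alpha\in P_\rho:\alpha_i=\alpha^*_i\text{ for all }i\in I\},\qquad
F=\{\alpha\in P_\rho:\nabla L_\rho(\alpha^*)\cdot(\alpha-\alpha^*)=0\}.
$$
There is one price vector. It has $\omega_i=1$ if $\alpha_i$ vanishes on $F$, $\omega_i=\frac12$ if $\alpha_i$ vanishes on $Z$ but not on $F$, and $\omega_i=0$ otherwise.

**Lemma 6 (Prices).**

(a) If $\Omega_\rho=\emptyset$, then $L_\rho\gtrsim1$ on $P_\rho$. Otherwise, for every $\alpha\in P_\rho$ there is an $\omega\in\Omega_\rho$ with $\alpha_i\lesssim L_\rho(\alpha)^{\omega_i}$ for all $i$. The constants do not depend on $\alpha$.

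(b) Let $r>0$ and $\omega\in\Omega_\rho$. There are a tight move $(\rho,\alpha^*)$ and points $\alpha(\lambda)\in P_\rho$, tending to $\alpha^*$ as $\lambda\downarrow0$, such that
$$
\alpha_i(\lambda)\gtrsim\lambda^{\omega_i}\ \text{ for all }i,\qquad
\sum_{i\in I,\ \alpha_i^*>0}h_{g_i}\alpha_i(\lambda)^r\ge h_f-O(\lambda).
$$

### 4.5 Step 5: The Bound

Fix a rule $\rho_0$ and a term $\mu=\prod_i\bar n_i^{\,d_i}\ln^{e_i}\bar n_i$ in its pieces. Let $U_f(n)$ be the largest sum of $\mu$ over the applications of $\rho_0$ in a call tree of $f(n)$. Define $U^c_f(n)$ in the same way, counting only applications in which every piece is at least $c$.

Put $D=\sum_id_i$ and $E=\sum_ie_i$. For a slow piece $j$ of a rule, let $V_j$ be the set of coordinates that vanish on the face $\{\alpha_j=1\}$ of its polytope. For $\rho_0$, put $D_j=\sum_{i\notin V_j}d_i$ and $E_j=\sum_{i\notin V_j}e_i$.

**Theorem 3 (Master Formula).** Let $C$ be a thin component of a terminating program. Let $(R,K)$ be the lexicographically largest of the following *candidates*:

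- (i) $(r,0)$;
- (ii) $(D,E)$;
- (iii) $(1+D_j,\,E_j)$, for each slow piece $j$ of $\rho_0$;
- (iv) $(r,\ E+1-\sum_i\omega_id_i)$, for each $\omega\in\Omega_{\rho_0}$, provided that $D=r$.

Then $U_f(n)$ and $U_f^c(n)$ are $\Theta(n^R\ln^Kn)$ for every $f\in C$ and every $c$.

The candidates correspond to paying at the leaves, near the root, along a loop, and at every scale. The upper bound is certified by a measure function of the form
$$
A_1\,h_f\,y^R\ln^K\!\bar y\,\big(2-(1+y)^{-\delta}\big)+A_0, \tag{2}
$$
where $y$ is the adjusted size.

*Proof of Theorem 1.* By Lemmas 2 and 4, it remains to treat a thin component with tolls of type (P). Factor each term of each toll as $\nu(\mathbf z)\,\mu(n_1,\dots,n_m)$. Let $c$ exceed the thresholds in the lower bounds for the tolls. Summing over the finitely many pairs of a rule and a term gives
$$
\sum\nu(\mathbf z)\,U_f^c(n)\ \lesssim\ T_f(n;\mathbf z)\ \lesssim\ \sum\nu(\mathbf z)\,U_f(n).
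$$
The left inequality holds when all entries of $\mathbf z$ are at least $c$, and the right one always holds. By Theorem 3, $T_f$ has type (P) with $S=\sum\nu(\mathbf z)\,\bar n^R\ln^K\bar n$. ∎

**Example 2.** In Example 1, all three components have $r=\log_32$, and candidate (i) gives $T_{\mathsf s}=\Theta(n^r)$. The tolls of $\mathsf f$ and $\mathsf g$ therefore contain the term $\bar b^{\,r}$, for which $D=r$. In both rules, $Z=\{(\frac13,\frac13,0)\}$.

For $\mathsf f$ we have $F=Z$, so $\omega=(0,0,1)$. For $\mathsf g$, the set $F$ is the face $\alpha_1+\alpha_2=\frac23$, on which $\alpha_3$ can be positive, so $\omega=(0,0,\frac12)$. Candidate (iv) gives
$$
T_{\mathsf f}=\Theta(n^r\ln^{1-r}n),\qquad T_{\mathsf g}=\Theta(n^r\ln^{1-r/2}n).
$$

*Remark 2.* Some number theory is unavoidable in Theorem 2(3). For integers $a,b,c,d\ge2$, let $S(n)=aS(\lfloor n/b\rfloor)+1$ and $T(n)=cT(\lfloor n/d\rfloor)+S(n)$. Then $T$ has a logarithmic factor exactly when $\ln a\ln d=\ln b\ln c$. We know of no unconditional algorithm for this equation, which is an instance of the four exponentials problem.

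## 5 Worked Examples

The entries below were derived by hand from Theorem 3, with rounding and base cases suppressed. All but the last row are classical bounds. In the last row, $\mathsf f$ is from Example 1, $z$ is passive, and $t=\log_32$.

| Program | Internal calls | Toll | Candidate | Exact order |
|---|---|---|---|---|
| Binary search | $n/2$ | $1$ | (iv) | $\log n$ |
| Merge-Sort, Closest-Pair | two of size $n/2$ | $n$ | (iv) | $n\log n$ |
| Karatsuba | three of size $n/2$ | $n$ | (i) | $n^{\log_23}$ |
| Strassen | seven of size $n/2$ | $n^2$ | (i) | $n^{\log_27}$ |
| Median of medians | $n/5$ and $7n/10$ | $n$ | (ii) | $n$ |
| Quick-Sort | $n_1+n_2<n$ | $n$ | (iii) | $n^2$ |
| Smaller-half merging | $n_1+n_2\le n$, $1\le n_2\le n_1$ | $n_2\ln\bar n_1$ | (iv) | $n\log^2n$ |
| Halving over $\mathsf f$ | two of size $n/2$ | $T_{\mathsf f}(nz)$ | (i) | $n\,z^t\log^{1-t}z$ |

## 6 Related Work

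Breck et al. [4] combine templates with recurrences and obtain, for example, $O(n^{\log_27})$ for Strassen's algorithm. Lommen and Giesl [15] analyze recursive integer programs with return values, and Frohn et al. [10] infer lower bounds. These methods address Turing-complete languages and are necessarily incomplete. The complete analyses [3,6,21] let several variables interact within a loop, so their models are incomparable with ours. We compare the three closest lines of work below.

**Comparison with [5].** We take from [5] the problem, the notion of measure function, and the idea of a binary search for the exponent. Their method applies to more programs and needs only linear programming. On our class we add matching lower bounds and remove the choice of template. Example 2 shows that templates with only integer powers of the logarithm cannot always be tight.

**Comparison with master theorems.** For one deterministic recurrence, equality in (1) is the characteristic equation of Akra and Bazzi [1]. For such recurrences, [8,13] give asymptotics finer than ours. The papers [2,14] maximize over all splits of $n$, with tolls that depend on the smaller parts. To our knowledge, earlier results do not cover arbitrary linear splitting constraints with mutual recursion, and do not exhibit the increments $1-r$ and $1-r/2$. Shifting the argument and subtracting a lower-order term, as in Lemma 3(b) and (2), are textbook devices.

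**Comparison with branching decision processes.** Inequalities like (1) characterize growth rates of branching Markov decision chains [19]. Eppstein [9] bounds multivariate max-sum recurrences from below by following tight cases with weights that sum to one, and is tight up to a polynomial factor. Appendix E uses the same idea, together with an end-component argument familiar from Markov decision processes.

## 7 Conclusion

For programs that recurse on one size at a time, with sizes read as upper bounds, powers and logarithms describe every polynomially bounded running time up to constant factors. The exponents follow from one formula, provided that real powers of the logarithm are allowed. Leading constants, return values, and the computational complexity of the analysis are left for future work.

## References

1. M. Akra, L. Bazzi. On the solution of linear recurrence equations. *Comput. Optim. Appl.* 10, 1998.
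2. L. Alonso, E. Reingold, R. Schott. Multidimensional divide-and-conquer maximin recurrences. *SIAM J. Discrete Math.* 8, 1995.
3. A. Ben-Amram, G. Hamilton. Tight polynomial worst-case bounds for loop programs. *LMCS* 16, 2020.
4. J. Breck, J. Cyphert, Z. Kincaid, T. Reps. Templates and recurrences: better together. *PLDI*, 2020.
5. K. Chatterjee, H. Fu, A. K. Goharshady. Non-polynomial worst-case analysis of recursive programs. *CAV*, 2017.
6. T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. *MFCS*, 2014.
7. J. Conway. Unpredictable iterations. *Proc. Number Theory Conf.*, 1972. See also S. Kurtz, J. Simon, The undecidability of the generalized Collatz problem, *TAMC*, 2007.
8. M. Drmota, W. Szpankowski. A master theorem for discrete divide and conquer recurrences. *J. ACM* 60, 2013.
9. D. Eppstein. Quasiconvex analysis of backtracking algorithms. *SODA*, 2004.
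10. F. Frohn, M. Naaf, M. Brockschmidt, J. Giesl. Inferring lower runtime bounds for integer programs. *TOPLAS* 42, 2020.
11. S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
12. A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
13. H.-K. Hwang, S. Janson, T.-H. Tsai. Exact and asymptotic solutions of a divide-and-conquer recurrence dividing at half. *ACM Trans. Algorithms* 13, 2017.
14. Z. Li, E. Reingold. Solution of a divide-and-conquer maximin recurrence. *SIAM J. Comput.* 18, 1989.
15. N. Lommen, J. Giesl. Modular automatic complexity analysis of recursive integer programs. arXiv:2512.18851, 2025.
16. A. Macintyre, A. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, 1996.
17. K. Mahler. On a special functional equation. *J. London Math. Soc.* 15, 1940.
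18. R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297, 2003.
19. U. Rothblum, P. Whittle. Growth optimality for branching Markov decision chains. *Math. Oper. Res.* 7, 1982.
20. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*, 1951.
21. F. Zuleger. The polynomial complexity of vector addition systems with states. *FoSSaCS*, 2020.

## A Proofs for Step 1

**Proof of Lemma 1.** A *chain* is a sequence of calls, each an internal call of its predecessor. Every call has finitely many possible steps. By König's lemma, the program terminates exactly when there is no infinite chain.

Call a chain *bad* if it leads in at least one step from some $f(n)$ to $f(n')$ with $n'\ge n$. Every infinite chain contains a bad one. Conversely, a bad chain can be repeated forever, because every step available at $n$ is available at $n'$.

In a shortest bad chain, any other repetition $g(a),\dots,g(b)$ would have $b<a$, and could be cut out for the same reason. So its length is at most the number of procedures. The existence of such a chain is a Presburger sentence. ∎

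**Proof of Lemma 2.** Regular functions are closed under adding unused variables. They are closed under sums and maxima, where the result has the worst of the types involved.

Substituting non-constant polynomials over $\mathbb N_0$ for the variables preserves the type. For (Q) and (E), this follows from monotonicity and $n\le p(n,\dots,n)\le n^{O(1)}$. For (P), let $\mathbf x^\gamma$ range over the non-constant monomials of $p$. Then
$$
\bar p^{\,d}\ln^e\bar p\ \lesssim\ \sum_\gamma\ \sum_{j:\gamma_j>0}\Big(\prod_i\bar x_i^{\,d\gamma_i}\Big)\ln^e\bar x_j .
$$
If all $x_i\ge c\ge1$, the reverse inequality also holds, and $p\ge c$.

We prove by induction on blocks that $T_f$ is regular *after any subset of its arguments is fixed to constants*. Fixed passive arguments are substituted into the rules.

Suppose first that the active argument is fixed. By termination, the internal calls can be unfolded completely. This expresses $T_f$ as a finite maximum of finite sums of constants and termination times of earlier blocks. Their arguments are constants or non-constant polynomials, so $T_f$ is regular.

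If the active argument is free, process the components of the block with callees first. Each call in a toll goes to an earlier block, goes to an earlier component, or has a constant active argument. So all tolls are regular, and the hypothesis of the lemma applies. ∎

## B Proofs for Steps 2 and 3

**Proof of Lemma 3(a).** Write $\alpha\le\sum_j\lambda_jv_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Take $c$ to be an integer and put $n_c=a_0+c\sum_jp_{j0}$. For $n\ge n_c$, use the period $\mathbf p_j$ exactly $c+\lfloor\lambda_j(n-n_c)/p_{j0}\rfloor$ times. Then $n'\le n$, every piece is at least $c$, and $\pi_in_i\ge\alpha_i\pi_fn-O(1)$. ∎

**Proof of Lemma 3(b).** Suppose that a step at $f(n)$ uses each $\mathbf p_j$ exactly $t_j$ times. The point $\beta=\sum_j(t_jp_{j0}/n)v_j$, taken to be $0$ if $n=0$, lies in $P_\rho$. For a constant $B_0$,
$$
\pi_in_i\le\beta_i\,\pi_fn+B_0 . \tag{3}
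$$

We first make sizes strictly decreasing. Let $\sigma_f(n)$ be the maximum of $\pi_gn'+t$ over all chains within $C$, of any length $t\ge0$, from $f(n)$ to some $g(n')$. Then $\sigma$ drops by at least $1$ along every edge, and $\sigma_f(n)\ge\pi_fn$.

Since no chain is bad, cutting out repetitions never lowers the final size. By (3), a chain therefore raises the size by at most $|C|B_0$. A chain of length $t$ visits some procedure at least $t/|C|$ times, with strictly decreasing arguments. As $\pi\ge|C|$, the size falls by at least $t-|C|$ between the first and last of these visits. Hence
$$
\sigma_f(n)\le\pi_fn+2|C|B_0+|C|.
$$

Put $x=\sigma_f(n)$. Put $x_i=\sigma_{g_i}(n_i)$ for $i\in I$, and $x_i=\pi_in_i$ otherwise. Then $x_i\le\beta_ix+B_1$ for a constant $B_1$. For a large constant $A$, define
$$
y=y_f(n)=\max(0,x-A),\qquad y_i=\max(0,x_i-A).
$$
Assume $y\ge1$. Then $y_i\le y-1$ for $i\in I$, and $\bar n_i\lesssim1+y_i$ for all $i$. It remains to show that $\alpha=(y_i/y)_i$ lies in $P_\rho$.

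Let $J=\{i:y_i>0\}$. As $P_\rho$ is downward closed, it suffices to check the facets of its projection to $J$. Apart from non-negativity, these have the form $u\cdot\alpha\le1$ with $u\ge0$. Since $P_\rho\subseteq[0,1]^m$, we have $\|u\|_1\ge1$.

- If $\|u\|_1=1$, every coordinate in the support of $u$ equals $1$ throughout the facet. The inequality is then $\alpha_j\le1$ for a single slow $j$, and it holds.
- If $\|u\|_1>1$, then $\sum_{i\in J}u_iy_i\le x+(B_1-A)\|u\|_1\le x-A$ for large $A$.

There are finitely many facets in all, so one $A$ suffices. ∎

Lemma 3(a) gives the scheduler two basic strategies.

- **Travel.** By playing the points $b_{P_\rho}$, it gets from a call of large size $N$ to any procedure of $C$, at size $\Omega(N)$. So a lower bound needs to be proved for only one procedure of $C$.
- **Loop.** Let $(\rho,\alpha)$ be a move with $\alpha_j=1$. The edge of $j$ lies on a cycle of slow edges, and one round of this cycle lowers the size by $O(1)$. So the move can be played $\Omega(N)$ times along one branch, at sizes $\Omega(N)$ and with all pieces above any given constant.

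**Proof of Lemma 4.** Let $W(N)$ be the largest number of nodes of a call tree within $C$ whose root has size at most $N$. In the lower bounds below, the root is the procedure of the move under consideration.

If a move has two coordinates equal to $1$, both children can return along slow cycles. So $W(N)\ge2W(N-O(1))$, and $W(N)=2^{\Omega(N)}$. If $C$ is not thin, Loop and Travel give $W(N)\ge\Omega(N)\,W(\Omega(N))$, so $W(N)=N^{\Omega(\log N)}$.

By Lemma 3(b), the depth and all pieces are $O(N)$, so $W(N)=2^{O(N)}$ in all cases. Suppose that no move has two coordinates equal to $1$. By compactness, there is a $\gamma<1$ such that each move has at most one coordinate above $\gamma$. If the root has large adjusted size $Y$, the nodes of adjusted size above $\gamma Y$ form a path of length at most $Y$. The rest of the tree consists of $O(Y)$ subtrees with roots of adjusted size at most $\gamma Y$. Hence $W(N)=N^{O(\log N)}$.

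Finally, $T_f$ is at most the number of nodes times the largest toll with pieces $O(N)$. It is at least the number of nodes. By Travel, it is also at least each toll evaluated at pieces $\Omega(N)$. The stated types follow. ∎

## C Proofs for Step 4

**Proof of Lemma 5.** For $s\ge1$, the left side of (1) is convex in $\alpha$, so only vertices matter. By thinness, the $I$-part of a vertex is a unit vector or has all coordinates below $1$. Thus $(1,\dots,1)\in\mathcal H_s$ for large $s$.

Let $r$ be the infimum of the feasible $s$. Take vectors of $\mathcal H_s$ with largest entry $1$, for $s\downarrow r$. Applying (1) at the points $b_{P_\rho}$ and using strong connectivity bounds their entries away from $0$. A limit point satisfies (1) for $s=r$ at all positive $\alpha$. By continuity in $\alpha$, it lies in $\mathcal H_r$.

For a slow piece $j$, the $j$-th unit vector lies in $P_\rho$, so $h_{g_j}\le h_f$. Going around a slow cycle gives equality.

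Suppose that the rule has another piece $i\in I$, and move a fraction $t$ of the way from this unit vector to $b=b_{P_\rho}$. Then (1) gives $h_f(1-t)^r+h_{g_i}(tb_i)^r\le h_f$. For small $t$, this forces $r\ge1$.

If $r=0$, then (1) reads $\sum_{i\in I}h_{g_i}\le h_f$. Strong connectivity makes $h$ constant, so $|I|\le1$. ∎

**Proof of Lemma 6.** Write $P=P_\rho$ and $L=L_\rho$. The case $r=0$ is immediate.

*Case $r\ge1$.* The function $L$ is concave and non-negative. So if $L(b_F)=0$ for a face $F$, then $L$ vanishes on $F$.

By barycentric subdivision, any $\alpha\in P$ is a convex combination $\sum_k\lambda_kb_{F_k}$ over an increasing chain of faces. Concavity gives $L(\alpha)\ge\sum_k\lambda_kL(b_{F_k})$. So the faces with $L(b_{F_k})>0$ have total weight $O(L(\alpha))$.

If all faces of the chain are of this kind, then $L(\alpha)\gtrsim1$, and any price vector works. Otherwise, let $F$ be the largest face of the chain on which $L$ vanishes. Every coordinate that vanishes on $F$ then satisfies $\alpha_i\lesssim L(\alpha)$. This proves (a).

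For (b), take $\alpha^*=b_F$ and $\alpha(\lambda)=(1-\lambda)b_F+\lambda b_P$, where $F$ is the face that gives $\omega$.

*Case $0<r<1$.* If $L$ has no zero, (a) follows by compactness. Let $\alpha^*$ be a zero. If $\alpha^*_i=0$ for some $i\in I$, then
$$
L\big((1-t)\alpha^*+tb_P\big)\le O(t)-\Omega(t^r)<0
$$
for small $t$, which is impossible. So $\alpha_i^*>0$ for all $i\in I$, and $L$ is differentiable at $\alpha^*$.

Put $\ell(\alpha)=\nabla L(\alpha^*)\cdot(\alpha-\alpha^*)$. This is non-negative on $P$, because $\alpha^*$ minimizes $L$. For fixed $a\in(0,1]$, the gap between $x^r$ and its tangent at $a$ is $\asymp(x-a)^2$ on $[0,1]$. Hence
$$
L(\alpha)\asymp\ell(\alpha)+\sum_{i\in I}(\alpha_i-\alpha_i^*)^2\qquad\text{on }P. \tag{4}
$$

Hoffman's bound [12] states that if an affine map $\Lambda$ has zeros in a polytope, then the distance from a point $\alpha$ of the polytope to those zeros is $O(\|\Lambda(\alpha)\|)$. With (4), it gives $\operatorname{dist}(\alpha,F)\lesssim L(\alpha)$ and $\operatorname{dist}(\alpha,Z)\lesssim L(\alpha)^{1/2}$. This proves (a).

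For (b), take the tight point $b_Z$ and
$$
\alpha(\lambda)=(1-\sqrt\lambda-\lambda)\,b_Z+\sqrt\lambda\,b_F+\lambda\,b_P .
$$
Then $\alpha_i(\lambda)\gtrsim\lambda^{\omega_i}$. Since $Z\subseteq F$, (4) gives $L(\alpha(\lambda))\lesssim\lambda$. ∎

## D Proof of Theorem 3: Upper Bound

The largest candidate has $R\ge r$ and $K\ge0$. Choose $\delta>0$ so that $2\delta$ is smaller than every positive number among the $d_i$, $R$, $R-1$, and the differences $R-D'$ for candidates $(D',E')$. Put
$$
\Psi(y)=y^{R-r}\ln^K\!\bar y\,\big(2-(1+y)^{-\delta}\big),\qquad \Phi_f(y)=h_f\,y^r\,\Psi(y).
$$

Consider a step at adjusted size $y\ge3$, with $\alpha$ as in Lemma 3(b). Let $L$ be its loss, and put $\varepsilon=1-\max_{i\in I}\alpha_i$, with $\varepsilon=1$ if $I=\emptyset$. Then $\varepsilon\ge1/y$. The *drop* of the step is
$$
\partial=\Phi_f(y)-\sum_{i\in I}\Phi_{g_i}(\alpha_iy)
=y^r\Big[L\,\Psi(y)+\sum_{i\in I}h_{g_i}\alpha_i^r\big(\Psi(y)-\Psi(\alpha_iy)\big)\Big]\ \ge0. \tag{5}
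$$

**Claim.** If the rule is $\rho_0$, then $\mu\lesssim\partial$. If $|I|\ge2$, then $1\lesssim\partial$.

The claim implies the upper bound. Let $A_0$ bound $U$ on the finitely many calls with $y<3$. For large $A_1$, every step with $y\ge3$ satisfies
$$
A_1\partial\ge\mathbf 1_{\rho=\rho_0}\,\mu+(|I|-1)A_0.
$$
Induction on call trees then gives $U_f\le A_1\Phi_f+A_0$, which is (2).

**Estimates for the drop.** Put $q=1$ if $R>r$. If $R=r$, put $q=1/\ln y$ when $K>0$, and $q=y^{-\delta}$ when $K=0$.

All three factors of $\Psi$ are non-decreasing. Using the first, second or third factor in these three cases gives $\Psi(y)-\Psi((1-\varepsilon)y)\gtrsim\varepsilon q\,\Psi(y)$. Since $\sum_Ih_{g_i}\alpha_i^r=h_f-L$ and $\varepsilon q\le1$, equation (5) yields
$$
\partial\gtrsim y^R\ln^K\!y\;(L+\varepsilon q). \tag{6}
$$

We use two consequences of (6). First, for every candidate $(D',E')$,
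$$
\varepsilon\,y^{D'}\ln^{E'}\!y\lesssim\partial\qquad\text{unless }D'=R=r. \tag{7}
$$
Second, if $R=r$, $0\le\theta\le1$ and $K\ge E+1-\theta$, then
$$
y^r\ln^E\!y\;L^\theta\varepsilon^{1-\theta}\lesssim\partial. \tag{8}
$$
For $\theta=1$ this is immediate. For $\theta<1$ we have $K>0$, and we use $L^\theta(\varepsilon/\ln y)^{1-\theta}\le L+\varepsilon/\ln y$.

Fix a small $\varepsilon_0>0$, and write $\alpha^d=\prod_i\alpha_i^{d_i}$.

**Steps with $\varepsilon>\varepsilon_0$.** If $|I|\ge2$, then $r>0$ by Lemma 5, and (6) gives $\partial\gtrsim y^{R-\delta}\ge1$.

For the rule $\rho_0$ we have $\mu\lesssim y^D\ln^Ey$. So (7) suffices unless $D=R=r$. In that case, expand the product of the bounds $\bar n_i^{\,d_i}\lesssim1+(\alpha_iy)^{d_i}$ over all $i$ with $d_i>0$. This gives
$$
\mu\lesssim\big(y^r\alpha^d+y^{r-2\delta}\big)\ln^Ey .
$$
The second summand is covered by (6). By Lemma 6(a), $\alpha^d\lesssim L^\theta$, where $\theta=\min(1,\omega\cdot d)$ for some $\omega\in\Omega_{\rho_0}$, or $\theta=1$ if that set is empty. Candidates (ii) and (iv) give $K\ge E+1-\theta$. So (8) covers the first summand.

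**Steps with $\varepsilon\le\varepsilon_0$.** For small $\varepsilon_0$, the largest coordinate $\alpha_j=1-\varepsilon$ is slow. So $h_{g_j}=h_f$, and thinness gives $I\setminus\{j\}\subseteq V_j$.

For some constant $M\ge1$, the inequalities $\alpha_i\le M(1-\alpha_j)$ with $i\in V_j$ hold at all vertices, and hence on the whole polytope. Take $\varepsilon_0\le1/(4M)$ and put $\Delta=\varepsilon y\ge1$. Then $\bar n_i\lesssim\Delta$ for $i\in V_j$.

If $r>1$, then for small $\varepsilon_0$,
$$
L\ge h_f\big(1-(1-\varepsilon)^r\big)-O(\varepsilon^r)\gtrsim\varepsilon. \tag{9}
$$
If $R=r=1$, then $L+\sum_{i\in I\setminus\{j\}}h_{g_i}\alpha_i=h_f\varepsilon$. Omitting the summand $j$ from (5), and using $y\ge4M\Delta$, we get
$$
\begin{aligned}
\partial&\ge h_f\Delta\big(\Psi(y)-\Psi(M\Delta)\big)\\
&\ge h_f\Delta\,\ln^K\!\bar y\,\big((2M\Delta)^{-\delta}-(4M\Delta)^{-\delta}\big)
\ \gtrsim\ \Delta^{1-\delta}\ln^K\!y.
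\end{aligned} \tag{10}
$$

If $|I|\ge2$, the rule is peeling, so $r\ge1$. Then $\partial\gtrsim1$ follows from (6) when $R>1$, and from (10) when $R=1$.

Now let the rule be $\rho_0$. Then
$$
\mu\lesssim y^{D_j}\ln^{E_j}\!y\cdot\Delta^{D-D_j}\ln^{E-E_j}\!\bar\Delta. \tag{11}
$$
If $D-D_j<1$, this is $\lesssim\varepsilon y^{1+D_j}\ln^{E_j}y$. Otherwise it is $\lesssim\varepsilon y^D\ln^Ey$. In both cases, $\mu\lesssim\varepsilon y^{D'}\ln^{E'}y$ for a candidate with $D'\ge1$. By (7), we may assume $D'=R=r$, so that $E'\le K$. If $r>1$, then (6) and (9) finish the proof.

The remaining case is $R=r=1$. The candidates force $D_j=0$, $E_j\le K$ and $D\le1$. If $D<1$, then (10) and (11) suffice. If $D=1$, every $i$ with $d_i>0$ lies in $V_j$, and expanding as before gives
$$
\mu\lesssim y\,\alpha^d\ln^Ey+\Delta^{1-2\delta}\ln^{E-E_j}\!\bar\Delta\;\ln^{E_j}\!y .
$$
The second summand is covered by (10).

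For the first summand, note that the $j$-th unit vector is a tight vertex, so $\Omega_{\rho_0}\ne\emptyset$. Take $\omega\in\{0,1\}^m$ from Lemma 6(a), and put $\theta=\omega\cdot d\le1$. For each $i$ with $d_i>0$, use $\alpha_i\lesssim L$ if $\omega_i=1$, and $\alpha_i\lesssim\varepsilon$ otherwise. This gives $\alpha^d\lesssim L^\theta\varepsilon^{1-\theta}$. By candidate (iv), inequality (8) applies. ∎

## E Proof of Theorem 3: Lower Bound

We show that $U^c\gtrsim N^{D'}\ln^{E'}N$ at large size $N$, for each candidate $(D',E')$. All moves are played through Lemma 3(a).

**Candidate (ii).** Travel to the procedure of $\rho_0$ and play $b_{P_{\rho_0}}$. All pieces are then $\Omega(N)$. In particular, $U^c\ge1$ at every call of sufficiently large constant size.

**Candidate (iii).** Apply Loop to the point $b_F$, where $F$ is the face $\{\alpha_j=1\}$. In each of the $\Omega(N)$ rounds, all pieces outside $V_j$ are $\Omega(N)$.

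**The case $r=0$.** Candidate (i) is dominated by (ii). For (iv), we have $D=0$, and $\rho_0$ lies on a cycle. Playing the points $b_{P_\rho}$, the scheduler goes around this cycle $\Omega(\ln N)$ times while all pieces exceed $\sqrt N$. Each round contributes $\Omega(\ln^EN)$.

From now on $r>0$. The *tight graph* has an edge $f\to g_i$ whenever some tight move of $f$ has $i\in I$ and $\alpha_i>0$.

**Lemma 7.** Every edge of the tight graph lies on a cycle of that graph.

*Proof.* Suppose that a tight move gives an edge $f\to g$, and that $f$ is outside the set $X$ of procedures reachable from $g$ in the tight graph. Multiply $h$ by $1-t$ on $X$, for small $t>0$. The given move acquires positive loss. This is a contradiction once we show that the new vector lies in $\mathcal H_r$.

Losses of procedures outside $X$ do not decrease. Consider a rule of a procedure in $X$.

- If $r\ge1$, only vertices matter. A tight vertex has all its children of positive ratio in $X$, so it stays tight. The other vertices have positive loss, which stays positive for small $t$.
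- If $r<1$ and the rule has a tight move, then all ratios in $I$ of that move are positive (Appendix C). So all its callees lie in $X$, and its loss function is multiplied by $1-t$. A rule without tight moves has loss bounded away from $0$. ∎

**Policies.** Let $m_0$ be a tight move of a procedure $f_0$. By Lemma 7, every procedure reachable from $f_0$ in the tight graph can reach $f_0$ again. For each such $f\ne f_0$, choose a tight move with a child that is closer to $f_0$ in this graph. Together with $m_0$, these moves form the *policy of $m_0$*.

We run the policy from $f_0$, following the children of positive ratio and letting the others return. The root has *nominal size* $N$, and child $i$ of a node of nominal size $\xi$ has nominal size $\alpha_i\xi$. The *mass* of a node at procedure $f$ is $h_f\xi^r$. Tight moves preserve total mass.

Call a move *contracting* if all its ratios are below $1$.

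**Lemma 8.** Either $r=1$ and some rule is peeling, or there is a contracting tight move.

*Proof.* Suppose that neither holds. We show that $h\in\mathcal H_s$ for some $s<r$, which is a contradiction.

Let $r>1$. A vertex whose $I$-part is a unit vector satisfies (1) for all $s>0$. By thinness, all other vertices are contracting, so they have positive loss. Hence (1) holds for some $s\in(1,r)$.

Let $r\le1$. Then no rule is peeling. A rule with a slow piece has $|I|=1$ and satisfies (1) for all $s$. Every other rule has only contracting moves, so its loss is bounded away from $0$. By uniform continuity, (1) holds for some $s<r$. ∎

**Candidate (i).** In the first case of Lemma 8, apply Loop to the peeling rule. This produces $\Omega(N)$ side calls of large constant size, each of which contributes at least $1$.

In the second case, run the policy of a contracting tight move. A non-contracting move of the policy has a single followed child, which is closer to $f_0$. So among any $|C|$ consecutive moves on a branch, one has all ratios at most some fixed $\gamma<1$. Each step adds a rounding error of at most $B$, and earlier errors are multiplied by the ratios. Hence the actual size is always at least the nominal size minus $|C|B/(1-\gamma)$.

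Stop each branch when its nominal size first falls below a large constant $\xi_0$. The stopped nodes have bounded mass, and their total mass is $h_{f_0}N^r$. So there are $\Omega(N^r)$ of them. The followed ratios are bounded below, so for large $\xi_0$ each stopped node is large enough to contribute at least $1$.

**Candidate (iv).** Let $D=r$ and $\omega\in\Omega_{\rho_0}$. Take $\alpha^*$ and $\alpha(\lambda)$ from Lemma 6(b), with $\lambda=1/\ln N$. Run the policy of $(\rho_0,\alpha^*)$, but play $\alpha(\lambda)$ in place of $\alpha^*$. At these nodes, still follow only the children with $\alpha_i^*>0$.

For large $N$, all followed ratios are bounded below by a positive constant. So for a small constant $\kappa>0$, nominal sizes stay above $\sqrt N$ down to depth $\kappa\ln N$. Rounding errors up to this depth are $O(\ln N)$.

Each level retains a fraction $1-O(\lambda)$ of the mass of the previous one. Hence every level up to depth $\kappa\ln N$ has mass $\Omega(N^r)$.

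Every node has a descendant at $f_0$, possibly itself, fewer than $|C|$ levels below it. This descendant carries a constant fraction of its mass. Applying this to every $|C|$-th level shows that the nominal sizes of the nodes at $f_0$ satisfy
$$
\sum\xi^r\gtrsim N^r\ln N .
$$

At such a node, piece $i$ is $\gtrsim\lambda^{\omega_i}\xi\ge N^{1/3}$, so $\mu\gtrsim\xi^r\lambda^{\omega\cdot d}\ln^EN$. Summing gives
$$
U^c\gtrsim N^r(\ln N)^{E+1-\omega\cdot d}.
$$
Since $U^c\le U$, Theorem 3 follows. ∎

## F Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** We use induction on components. In a unary program, each toll term is $1$ or $\bar n_i^{\,R'}\ln^{K'}\bar n_i$, where $(R',K')$ belongs to an earlier procedure. Regard the term $1$ as the case $(R',K')=(0,0)$. The candidates are among
$$
(r,0),\quad(1,0),\quad(R',K'),\quad(R'+1,K'),\quad(R',\,K'+1-\omega_iR').
$$
The last occurs only if $R'=r$, and matters only if $\omega_iR'<1$. For $r\ge1$, prices are $0$ or $1$, so this forces $\omega_i=0$. For $r<1$, the increment is $1$, $1-r/2$ or $1-r$. Adding $1$ to $R'$ preserves its fractional part, so the stated form of $K$ is preserved.

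For $r=\log_32$, replace the external call to $\mathsf s$ in the rule of $\mathsf f$ or $\mathsf g$ by any procedure of order $n^r\ln^{K'}n$. This adds $1-r$ or $1-r/2$ to $K'$. Changing the guard of $\mathsf f$ to $a\ge1,\ 3a\le n,\ b\le n$ adds $1$ instead. Iterating these three constructions realizes every stated value. ∎

**Proof of Theorem 2.** Lemmas 1, 2 and 4 decide termination and the type.

(1) The list of terms is produced syntactically, by the substitutions of Lemma 2 and one application of Theorem 3 for each pair of a rule and a term. The critical exponent, the relative interior of $\mathcal H_r$, the price vectors and the lexicographic maximum are first-order definable over $(\mathbb R,+,\cdot,\exp)$. The vector $h$ can be quantified existentially, since Theorem 3 holds for every choice of it.

(2) For rational $s\ge0$, the statement $\mathcal H_s\neq\emptyset$ is a sentence over the real field, and so is decidable [20]. Binary search therefore approximates $r$. The powers of the variables are obtained from critical exponents and integers by sums and maxima, because $R=\max(r,D,\max_j(1+D_j))$.

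(3) Schanuel's conjecture implies that the first-order theory of the real exponential field is decidable [16]. Apply this to the formulas from (1).

(4) Let $a>0$ be rational with $\mathcal H_a\ne\emptyset$. We claim that $r=a$ exactly when one of the following holds:

- $a=1$ and some rule is peeling;
- some contracting move gives equality in (1), with $s=a$, for every vector of $\mathcal H_a$.

Necessity is Lemma 8. Conversely, suppose $r<a$. Lemma 5 excludes the first condition. Under the second, a vector of $\mathcal H_r\subseteq\mathcal H_a$ would give equality at exponent $a$ for a contracting move, and would therefore violate (1) at exponent $r$. This proves the claim.

Both conditions are decidable by [20], so critical exponents can be compared exactly with rationals. In a unary program, $R$ is the maximum of a computable finite list of integers and integer translates of critical exponents. So $R$ can be compared with $a$.

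If $R\ne a$, both questions are settled. If $R=a$, only candidates with first coordinate $a$ matter. They depend on earlier procedures of rational degree $a$ or $a-1$, whose logarithmic powers we compute recursively. They also depend on price vectors at the rational exponent $r=a$, which [20] computes. So $K$ is a computable rational number, and we compare it with $b$. ∎
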